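# A SHORT PROOF THAT THE AUBIN PROPERTY IMPLIES STRONG REGULARITY AT NONDEGENERATE LOCAL SOLUTIONS OF SECOND-ORDER CONE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a nondegenerate local solution of a second-order cone program with $C^2$ data, the Aubin property of the critical-point map is equivalent to strong regularity of the KKT system and to the strong second-order sufficient condition. Outrata and Ramírez, in a paper later corrected with Opazo, proved this when at most one block violates strict complementarity. Chen, Chen, Sun, and Zhu removed that restriction. This note gives a short proof of the unrestricted statement. The difficult implication comes from one application of the intermediate value theorem to an eigenvalue of a symmetric matrix.

**Key words.** second-order cone programming, Aubin property, strong regularity, coderivative, inertia

**AMS subject classifications.** 90C31, 90C46, 49J53

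## 1. Introduction.

We study the problem

$$
\text{(SOCP)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)=(g^1(x),\dots,g^J(x))\in\mathcal Q:=\prod_{j=1}^J\mathcal Q_{m_j+1}\subset\mathbb R^p,
$$

where $f$ and $g$ are of class $C^2$ and $\mathcal Q_{m+1}:=\{(s_0,\bar s)\in\mathbb R\times\mathbb R^m \mid s_0\ge\|\bar s\|\}$. The projection onto $\mathcal Q$ is denoted by $P$. We write $T$ for the tangent cone, $N$ for the limiting normal cone, and $D^*$ for the limiting coderivative. Thus $a\in D^*F(u,w)(b)$ means $(a,-b)\in N_{\operatorname{gph}F}(u,w)$, and $w$ is omitted when $F$ is single-valued.

**Definition 1.1.** *Put $L(x,y):=f(x)-y^\top g(x)$. A Lagrange multiplier for $x$ is a vector $y$ solving the KKT system*

$$
0=D_xL(x,y),\qquad 0\in g(x)+N_{\mathcal Q}(y).\tag{1.1}
$$

The Lagrangian in [6] is printed with a plus sign. Since $y\in\mathcal Q$, the minus sign is the one consistent with the other formulas there. Eliminating $y$ and perturbing gives the critical-point map

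$$
S(\eta):=\{x\mid \eta\in Df(x)+Dg(x)^\top N_{\mathcal Q}(g(x))\}.
$$

Fix a solution $(x^*,y^*)$ of (1.1) and abbreviate

$$
s^*:=g(x^*),\qquad z^*:=s^*-y^*,\qquad G:=Dg(x^*),\qquad H:=D^2_{xx}L(x^*,y^*).
$$

**Definition 1.2.** *The point $x^*$ is nondegenerate if $\operatorname{rge}G+\operatorname{lin}T_{\mathcal Q}(s^*)=\mathbb R^p$. Here $\operatorname{rge}$ denotes the range and $\operatorname{lin}$ the lineality space.*

For orthogonal $s,y\in\mathcal Q$, let $\Sigma(s,y)$ be the block diagonal matrix whose $j$th block is $-(y_0^j/s_0^j)R_{m_j}$ if $s^j\in\partial\mathcal Q_{m_j+1}\setminus\{0\}$, and zero otherwise. Here $R_m:=\operatorname{diag}(1,-I_m)$. Set

$$
Q_0(h):=h^\top Hh+(Gh)^\top\Sigma(s^*,y^*)\,Gh .
$$

Because $Df(x^*)=G^\top y^*$, the critical cone is $C(x^*)=\{h\mid Gh\in T_{\mathcal Q}(s^*)\cap (y^*)^\perp\}$.

**Definition 1.3.** *The strong second-order sufficient condition (SSOSC) requires $Q_0(h)>0$ for every nonzero $h$ in the linear span $Sp(C(x^*))$.*

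The last ingredient is the following system in $(v,b)\in\mathbb R^n\times\mathbb R^p$:

$$
Hv+G^\top(b-Gv)=0,\qquad -Gv\in D^*P(z^*)(-b).\tag{1.2}
$$

**Theorem 1.4.** *Let $x^*$ be a local solution of (SOCP) with Lagrange multiplier $y^*$. For any number of blocks, and with no complementarity assumption, the following are equivalent.*

(i) *$x^*$ is nondegenerate and the SSOSC holds.*

(ii) *The KKT system (1.1) is strongly regular at $(x^*,y^*)$ in the sense of Robinson [10].*

(iii) *$x^*$ is nondegenerate and $S$ has the Aubin property around $(0,x^*)$.*

(iv) *$x^*$ is nondegenerate and every solution $(v,b)$ of (1.2) has $v=0$.*

This contains Theorems 1.4 and 1.5 of [6], which are Theorems 21 and 26 of [7]. The difficulty lies in (iv) ⇒ (i). In [6, 7] this implication is proved separately for six positions of $(s^*,y^*)$, using the S-lemma and Dines's theorems, and only one block may violate strict complementarity.

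The unrestricted statement is due to Chen, Chen, Sun, and Zhu [2]. They combine a reduction procedure with a lemma of alternatives on cones and a test for positive definiteness on a cone and its polar. Two later results are more general than Theorem 1.4 and use topological tools. Ma and Sun [4] treat $C^2$-cone reducible sets, without local optimality, by degree theory and a homological inverse mapping theorem. Ouyang and Milzarek [9] treat subdifferentials of definable prox-regular functions by stratifications and degree theory.

Only the proof is new here. We join two matrices by a path that lies, up to a sign, in $D^*P(z^*)$. If the SSOSC fails, an eigenvalue of the matrix of (1.2) must vanish somewhere on the path. This one argument covers all positions and all blocks.

Several of the underlying ideas have precedents. Comparing neighboring linear pieces is familiar from the polyhedral theory of Dontchev and Rockafellar [3]. The closest idea is in [9], where nonnegativity on a lineality space is the hypothesis and inertia is propagated across strata. The matrices on our path occur in the formula of Outrata and Sun [8] for $D^*P$, and those of its middle leg are used in [6]. We derive the few inclusions we need directly.

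We use four standard results, all older than [7]. The proof of (iv) ⇒ (i) needs only the first.

**(F1)** At a nondegenerate local solution, $Q_0\ge0$ on $C(x^*)$; see [1].

**(F2)** At a local solution, (i) and (ii) are equivalent [1, Theorem 30]. Under (ii), the system $\eta=D_xL(x,y)$, $0\in g(x)+N_{\mathcal Q}(y)$ has, for small $\eta$, a unique solution near $(x^*,y^*)$, and this solution is Lipschitz in $\eta$ [10].

**(F3)** If $S$ has a locally closed graph, it has the Aubin property around $(0,x^*)$ if and only if $0\in D^*S^{-1}(x^*,0)(v)$ implies $v=0$ [11, Theorem 9.40].

**(F4)** Let $F$ be $C^2$ with $DF(u)$ onto, let $\Theta$ be a closed convex set containing $F(u)$, and put $\Omega:=F^{-1}(\Theta)$. Then $N_\Omega(\cdot)=DF(\cdot)^\top N_\Theta(F(\cdot))$ near $u$. Moreover, by [5, Theorem 1.127], for $\nu\in N_\Theta(F(u))$,

$$
D^*N_\Omega(u,DF(u)^\top\nu)(v)=D^2(\nu^\top F)(u)v+DF(u)^\top D^*N_\Theta(F(u),\nu)(DF(u)v).
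$$

## 2. Following an eigenvalue.

We begin with the path. Three facts follow directly from the definition of $D^*$:

- If $b^\top P(z+d)\ge b^\top P(z)+a^\top d+o(\|d\|)$, then $a\in D^*P(z)(b)$.
- The inclusion $a\in D^*P(z)(b)$ is preserved under limits in $(z,a)$.
- The coderivative of $P$ is the product of the coderivatives of its blocks.

**Lemma 2.1** (auxiliary lemma). *Let $s,y\in\mathcal Q$ be orthogonal, and put $z:=s-y$ and $\Sigma:=\Sigma(s,y)$. There is a continuous path of symmetric matrices, from a matrix $M_-$ to a matrix $M_+$, with the following properties.*

1. *$\operatorname{rge}M_-=\operatorname{lin}T_{\mathcal Q}(s)$, $\ \operatorname{rge}M_+\supset T_{\mathcal Q}(s)\cap y^\perp$, and $0\preceq M_-\preceq M$ for every $M$ on the path.*
2. *$M-M^2=M\Sigma M$ for $M=M_-$ and for $M=M_+$.*
3. *For every $M$ on the path and every $b$, the inclusion*
$$
Mb\in D^*P(z)(b)\tag{2.1}
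$$
*holds either for $b$ or with $b$ replaced by $-b$.*

*Proof.* First let $\mathcal Q=\mathcal Q_{m+1}$ with $m\ge1$. In this case we also show that (2.1) holds for all $b$ when $M=M_\pm$.

Choose a unit vector $w$ with $\bar z=\|\bar z\|w$. Put $e_\pm:=(1,\pm w)/\sqrt2$, and define the mutually orthogonal projectors

$$
E_1:=e_+e_+^\top,\qquad E_3:=e_-e_-^\top,\qquad E_2:=I-E_1-E_3 .
$$

Let $M(t)$, $0\le t\le3$, be the piecewise affine path with vertices

$$
M(0)=0,\qquad M(1)=E_1,\qquad M(2)=E_1+E_2,\qquad M(3)=I .
$$

The required path is its restriction to the interval in the table, where $\beta:=s_0/(s_0+y_0)$. The other columns follow from $s=P(z)$ and $y=P(-z)$.

| position of $z$ | $s$ | $y$ | $T_{\mathcal Q}(s)\cap y^\perp$ | interval |
|---|---|---|---|---|
| $-\operatorname{int}\mathcal Q$ | $0$ | $-z$ | $\{0\}$ | $\{0\}$ |
| $-\partial\mathcal Q\setminus\{0\}$ | $0$ | $y_0(1,-w)$ | $\mathbb R_+e_+$ | $[0,1]$ |
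| outside $\mathcal Q\cup-\mathcal Q$ | $s_0(1,w)$ | $y_0(1,-w)$ | $e_-^\perp$ | $\{1+\beta\}$ |
| $\partial\mathcal Q\setminus\{0\}$ | $s_0(1,w)$ | $0$ | $\{d\mid e_-^\top d\ge0\}$ | $[2,3]$ |
| $\operatorname{int}\mathcal Q$ | $z$ | $0$ | $\mathbb R^{m+1}$ | $\{3\}$ |
| $0$ | $0$ | $0$ | $\mathcal Q$ | $[0,3]$ |

Property 1 is read off the table, since $M(t)$ is nondecreasing and $\operatorname{lin}T_{\mathcal Q}(s)$ is the lineality space of the fourth column.

Property 2 is trivial outside the third row, because there $\Sigma=0$ and $M_\pm$ are projectors. In the third row, $M=E_1+\beta E_2$ and $\Sigma=-\frac{1-\beta}{\beta}R_m$. Since $R_me_+=e_-$ and $R_mE_2=-E_2$, both sides equal $\beta(1-\beta)E_2$.

For property 3, recall that $P$ is zero on $-\mathcal Q$, is the identity on $\mathcal Q$, and elsewhere equals

$$
\Phi(\zeta):=\tfrac12(\zeta_0+\|\bar\zeta\|)\,(1,\bar\zeta/\|\bar\zeta\|).
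$$

If $\bar z\ne0$, then $D\Phi(z)=E_1+\tfrac12(1+z_0/\|\bar z\|)E_2$. So when the interval is a single point $t$, the map $P$ is smooth near $z$ with $DP(z)=M(t)$, and (2.1) holds for all $b$.

When the interval is $[k,k+1]$, put $e:=e_+$ if $k=0$ and $e:=e_-$ if $k=2$. Near $z$, the map $P$ consists of two smooth pieces that meet along a hypersurface with normal $e$ at $z$. Their Jacobians at $z$ are $M(k)$ and $M(k+1)=M(k)+ee^\top$, the latter on the side to which $e$ points. Taking limits from the two sides gives (2.1) at both endpoints for all $b$. Moreover,

$$
P(z+d)=P(z)+M(k)d+\max\{e^\top d,0\}\,e+o(\|d\|).
$$

If $e^\top b\ge0$ and $0\le\theta\le1$, the inequality $\max\{e^\top d,0\}\ge\theta e^\top d$ yields

$$
b^\top P(z+d)\ge b^\top P(z)+b^\top M(k+\theta)d+o(\|d\|).
$$

This gives (2.1) for $M(k+\theta)$. One of $b$ and $-b$ always satisfies the sign condition.

Now let $z=0$. By positive homogeneity and passage to the limit, $D^*P(\zeta)(b)\subset D^*P(0)(b)$ for every $\zeta$. The points $\zeta=(\tau,w)$ with $-1\le\tau\le1$ share the path $M(t)$, and their intervals cover $[0,3]$. The values $0$ and $3$ are endpoints of those intervals. So the claim for $z=0$ follows from the preceding cases.

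If $m=0$, then $P(z)=\max\{z,0\}$. The same argument applies with $M(t)=t$ on $\{0\}$, $[0,1]$, or $\{1\}$, according as $z<0$, $z=0$, or $z>0$.

For a product of cones, take block diagonal matrices and *move one block at a time* from its initial to its final matrix. The cone $T_{\mathcal Q}(s)\cap y^\perp$ is the product of the corresponding cones of the blocks, because each term $(y^j)^\top d^j$ is nonnegative for $d\in T_{\mathcal Q}(s)$. Hence properties 1 and 2 hold blockwise. At each moment, all blocks but at most one are at an endpoint and satisfy (2.1) for either sign of $b$. Choose the sign that suits the remaining block. ∎

We can now prove the difficult implication.

*Proof of Theorem 1.4, (iv) ⇒ (i).* Suppose that $x^*$ is nondegenerate and the SSOSC fails. We find a solution of (1.2) with $v\neq0$.

Take the path of Lemma 2.1 for $(s^*,y^*)$. Let $\lambda(M)$ be the $n$th largest eigenvalue of the symmetric matrix

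$$
K(M):=\begin{pmatrix}H-G^\top G&G^\top\\ G&-M\end{pmatrix}
$$

of order $n+p$. If $M=M_\pm$ and $Gh=Mr$, completing the square and using property 2 gives, for every $b$,

$$
\begin{aligned}
\begin{pmatrix}h\\ b\end{pmatrix}^{\!\top}K(M)\begin{pmatrix}h\\ b\end{pmatrix}
&=h^\top Hh+r^\top(M-M^2)r-(b-r)^\top M(b-r)\\
&=Q_0(h)-(b-r)^\top M(b-r).
\end{aligned}\tag{2.2}
$$

At the start of the path, consider the subspace $\{(h,b)\mid Gh=M_-b\}$, which has dimension at least $n$. On it, (2.2) with $r=b$ equals $Q_0(h)$. This is nonnegative by (F1), since $Gh\in\operatorname{lin}T_{\mathcal Q}(s^*)\subset T_{\mathcal Q}(s^*)\cap(y^*)^\perp$. The Courant–Fischer theorem gives $\lambda(M_-)\ge0$.

At the end of the path, use a nonzero $h\in Sp(C(x^*))$ with $Q_0(h)\le0$. By property 1, $Gh\in\operatorname{rge}M_+$ and $M_+\succeq0$. So (2.2) shows that $K(M_+)$ is negative semidefinite on $\mathbb Rh\times\mathbb R^p$, which has dimension $p+1$. The Courant–Fischer theorem gives $\lambda(M_+)\le0$.

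By continuity, $\lambda(M)=0$ for some $M$ on the path. Hence there is $(v,b)\ne0$ with

$$
Hv+G^\top(b-Gv)=0,\qquad Gv=Mb .
$$

By property 3, after replacing $(v,b)$ by $(-v,-b)$ if necessary, we have $-Gv=M(-b)\in D^*P(z^*)(-b)$. Thus $(v,b)$ solves (1.2).

If $v=0$, then $G^\top b=0$ and $Mb=0$. Since $0\preceq M_-\preceq M$, also $M_-b=0$. So $b$ is orthogonal to $\operatorname{rge}G+\operatorname{rge}M_-$, which is $\mathbb R^p$ by nondegeneracy. This contradicts $(v,b)\ne0$. Therefore $v\ne0$, and (iv) fails. ∎

The other implications are routine and known from [1, 7]. We include them for completeness.

*Proof of Theorem 1.4, (i) ⇒ (ii) ⇒ (iii).* By (F2), (i) and (ii) are equivalent, so assume both. Let $(\eta_k,x_k)\to(0,x^*)$ in $\operatorname{gph}S$, with multipliers $y_k$. Nondegeneracy says that $G^\top$ is injective on $(\operatorname{lin}T_{\mathcal Q}(s^*))^\perp$, a subspace containing $N_{\mathcal Q}(s^*)$.

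If $(y_k)$ were unbounded, a cluster point of $-y_k/\|y_k\|$ would be a unit vector in $N_{\mathcal Q}(s^*)\cap\ker G^\top$, which is impossible. The same injectivity shows that every cluster point of $(y_k)$ equals $y^*$. Hence, near $(0,x^*)$, the map $S$ coincides with the $x$-component of the Lipschitz solution in (F2). In particular, it has the Aubin property. ∎

*Proof of Theorem 1.4, (iii) ⇒ (iv).* Define $\Xi(s)$ by listing $s^j$ for each block with $s^{*j}=0$, and $\frac12(s^j)^\top R_{m_j}s^j$ for each block with $s^{*j}\in\partial\mathcal Q_{m_j+1}\setminus\{0\}$. Near $s^*$ we have $\mathcal Q=\Xi^{-1}(\Theta)$, where $\Theta$ is a product of second-order cones and half-lines. The Jacobian $D\Xi(s^*)$ is onto, with kernel $\operatorname{lin}T_{\mathcal Q}(s^*)$. By nondegeneracy, $D(\Xi\circ g)(x^*)$ is onto as well.

Put $\Gamma:=g^{-1}(\mathcal Q)$, and write $-y^*=D\Xi(s^*)^\top\nu$ with $\nu\in N_\Theta(0)$. Apply (F4) to $F=\Xi$ and to $F=\Xi\circ g$. The first-order formulas give $S^{-1}=Df+N_\Gamma$ near $x^*$, and this map has a locally closed graph. Since

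$$
D^2(\nu^\top\Xi\circ g)(x^*)=-D^2\big((y^*)^\top g\big)(x^*)+G^\top D^2(\nu^\top\Xi)(s^*)\,G,
$$

the two second-order formulas combine into

$$
D^*S^{-1}(x^*,0)(v)=Hv+G^\top D^*N_{\mathcal Q}(s^*,-y^*)(Gv).\tag{2.3}
$$

The linear bijection $(s,u)\mapsto(s+u,s)$ maps $\operatorname{gph}N_{\mathcal Q}$ onto $\operatorname{gph}P$. Consequently,

$$
-d\in D^*P(z^*)(-b)\iff b-d\in D^*N_{\mathcal Q}(s^*,-y^*)(d).
$$

With $d=Gv$, this and (2.3) show that every solution of (1.2) satisfies $0\in D^*S^{-1}(x^*,0)(v)$. By (F3), $v=0$. ∎
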